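# A No-Free-Lunch Theorem for Event-Triggered Control of Nonlinear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper proves that, for some nonlinear plants, no triggering mechanism can combine asymptotic accuracy with a positive lower bound on the inter-event intervals. We first consider smooth lower triangular agents of relative degree $r$ whose inverse dynamics have a concave input-to-state stability (ISS) gain $\gamma$. Between events, the input comes from a given observable linear compensator of order $\ell$. With a known model and state samples of small period $\tau$, the steady-state error can be semiglobally bounded by the largest root of $e=c\tau^{r+\ell}\gamma(e)$. For some agents, no input of the same event rate does better, apart from the value of $c$. Exact regulation of the whole class at a finite event rate is therefore possible if and only if $\gamma$ is Lipschitz at zero. Secondly, we give a local frequency test for smooth plants whose linearization is not stabilizable. If a certain quadratic form is definite, stability is impossible with any dwell time and any linear, or bounded analytic, compensator. If there is one critical mode and the form is indefinite, every dwell time is attainable. Under a cubic nondegeneracy condition, we also find the exact order of the accuracy lost by holding a scalar input in the one-mode definite case.

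**Index Terms**—Event-triggered control, fundamental limitations, nonlinear systems, output synchronization, minimum inter-event time, Zeno behavior

## I. Introduction

An event-triggered controller has two targets. Its events should be separated by a positive *dwell time*, and its control error should tend to zero. In their study of output synchronization, Khan, Chen, and Yan [1] identify the tradeoff between these targets as a fundamental difficulty. They observe that the designs then available met both only at a cost, such as a common clock, a time-dependent threshold, or global information. They summarize this as "no free lunch".

That observation describes existing designs, and it is made for linear consensus. There, better mechanisms can remove the costs, as shown for integrators in [3]; see also the survey [2]. This paper asks whether the tradeoff can be a property of the *plant*, so that no mechanism removes it. We prove that it can for nonlinear agents, through two problems.

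*Problem 1- Accuracy Attainable at a Given Event Rate*

The ISS designs in [1], [4]–[6] reach both targets under local Lipschitz conditions on gain or comparison functions. In [1], the minimum-phase assumption makes the gain of the inverse dynamics linear near zero. Control Lyapunov functions are used in [7], and in [8] together with a nondegeneracy condition. Asymptotic controllability alone gives practical stability under fast sampling [9].

Negative results on event separation, such as those in [10], concern particular mechanisms. They leave open whether the Lipschitz conditions reflect the method or the problem.

We determine the worst-case accuracy for the lower triangular agents of [1], for every concave gain and every given linear compensator. The lower bound holds for all event times and transmitted values, even if they are computed offline from the exact model and initial state. It follows that the Lipschitz gain cannot be replaced by any concave gain of infinite slope at zero. The estimate used on a single interval is related to the accuracy bounds for sampled sliding modes [11]. Here, however, there is no external disturbance. The sampling ripple excites the inverse dynamics, which in turn sustain the ripple.

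*Problem 2- Existence of a Stabilizing Dwell Time*

For an individual plant, one may also choose the compensator to suit the plant. A positive dwell time is known to be attainable when the linearization is stabilizable, and for suitable homogeneous systems [12]. We give a second-order counterpart of the Hautus test for plants with unstabilizable linearization.

The closest work lies in geometric control. An example of Jakubczyk, reported by Sussmann [13], is controllable because rapid inputs make a cubic term dominate a quadratic one. Beauchard and Marbach [14], [15] proved that such quadratic terms obstruct small-time controllability for sufficiently regular small inputs. We use this competition between quadratic and cubic terms. Our horizon is infinite and our inputs jump, so all finite frequencies enter the answer. The resulting form is related to the $\pi$-test of periodic control [16]. The positive part combines the power series method [17, Ch. 8] with a cone argument of Brammer's type [18].

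Section II formulates the two problems, and Sections III and IV treat them. Section V gives two examples, one of them on output synchronization. Section VI concludes the paper.

## II. Problem Formulation

Consider a smooth plant

$$\dot x=F(x,u),\qquad F(0,0)=0,\qquad x\in\mathbb R^n. \tag{1}$$

Events occur at times $0=t_0<t_1<\cdots$ without finite accumulation. Between events, the input is generated by an actuator compensator

$$\dot\eta=a(\eta),\qquad u=g(\eta), \tag{2}$$

whose finite-dimensional state can be reset at each event. The compensator is *linear* if

$$\dot\eta=M\eta,\qquad u=\Psi\eta. \tag{3}$$

The zero-order hold has $M=0$ and $\Psi=I$. The actuator compensator of [1], together with its held input, is also linear. We call (2) *regular* if it is linear, or if $a,g$ are real analytic and $\eta$ is confined to a fixed compact set.

An input has dwell time $\tau$ if $t_{k+1}-t_k\ge\tau$ for all $k$. Its *event rate* is

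$$\nu=\liminf_{T\to\infty}\frac{\#\{k:t_k\le T\}}{T}.$$

Dwell time $\tau$ implies $\nu\le1/\tau$. Our lower bounds place no other restriction on the events or resets. They therefore cover any clock, threshold, sensor compensator, or information structure.

A controller makes the origin *stable* if $\sup_t|(x(t),u(t))|\to0$ as $x(0)\to0$. It makes the origin *asymptotically stable* if, in addition, $(x(t),u(t))\to0$ for all small $x(0)$.

**Problem 1- Accuracy Attainable at a Given Event Rate**: Consider the smooth agent

$$\begin{aligned}
\dot z&=f_0(z,x_1),\\
\dot x_j&=f_j(z,x_1,\dots,x_j)+b_jx_{j+1},\quad j=1,\dots,r,\\
y&=x_1,\qquad x_{r+1}=u,
\end{aligned} \tag{4}$$

where the $x_j$ are scalar, $b_j>0$ are constants, and all $f_j$ vanish at the origin. Given a compensator (3), determine how small $\limsup_{t\to\infty}|y(t)|$ can be made with $\nu\le1/\tau$.

**Problem 2- Existence of a Stabilizing Dwell Time**: Decide whether (1) can be asymptotically stabilized with a regular compensator and a positive dwell time. When it cannot, estimate the *accuracy floor*

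$$\rho(\tau)=\lim_{\delta\downarrow0}\ \sup_{|x(0)|\le\delta}\ \inf_u\ \sup_{t\ge0}|(x(t),u(t))|. \tag{5}$$

The infimum is over all inputs of the given compensator with dwell time $\tau$. Stability requires $\rho(\tau)=0$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_I$ is the $L^2$ norm on $I$, and $D=d/dt$. The letters $c,C$ denote positive constants that may change from line to line.

The following property is the only one that we need of regular compensators. Its Noetherian argument is familiar from Bernstein inequalities for analytic families [19].

**Lemma II.1.** *For each regular compensator and $\tau\in(0,1]$, there is $\Omega\ge0$ such that*

$$\|\dot u\|_I\le\Omega\|u\|_I \tag{6}$$

*on every event-free open interval $I$ of length in $[\tau,2\tau]$. For the zero-order hold, $\Omega=0$.*

*Proof.* We claim that, for some $N\ge2$,

$$|u^{(N)}|\le C\sum_{j<N}|u^{(j)}| \tag{7}$$

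between events. In the linear case, this follows from the Cayley–Hamilton theorem.

In the analytic case, $u^{(j)}=g_j(\eta)$, where $g_j$ is the $j$th Lie derivative of $g$ along $a$. The ring of analytic germs at a point is Noetherian. Thus, near each point and for some $N$, the components of $g_N$ are analytic combinations of those of $g_0,\dots,g_{N-1}$. Differentiation gives the same property for every larger $N$. A finite cover of the compact set proves (7).

If $(u,\dots,u^{(N-1)})$ vanishes at the left end of $I$, then $u=0$ on $I$. Otherwise, normalize this vector to unit length. Gronwall's inequality then bounds all derivatives up to order $N$ on $I$. The $L^2$ norm of $u$ over the first $\tau$ units of time is bounded away from zero. If it were not, the Arzelà–Ascoli theorem would give a $C^{N-1}$ limit that vanishes identically but has a nonzero initial derivative vector. This proves (6). ∎

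## III. Problem 1- Accuracy Attainable at a Given Event Rate

We make two assumptions.

**Assumption 1.** For some $\beta\in\mathcal{KL}$ and concave $\gamma\in\mathcal K_\infty$, the solutions of $\dot z=f_0(z,y)$ satisfy

$$|z(t)|\le\max\Big\{\beta(|z(0)|,t),\ \gamma\Big(\sup_{[0,t]}|y|\Big)\Big\}.$$

**Assumption 2.** The pair $(\Psi,M)$ is observable and has order $\ell\ge1$.

The unobservable part of a compensator can always be discarded. For $0<\delta<1/\gamma(1)$, let $E(\delta)$ be the largest root of $e=\delta\gamma(e)$. By concavity, for $e\ge0$,

$$e\le\delta\gamma(e)\iff e\le E(\delta),\qquad\text{and}\qquad E(\delta)\le\delta\gamma(1). \tag{8}$$

If $\gamma'(0^+)<\infty$, then $E(\delta)=0$ for small $\delta$. Otherwise $E(\delta)>0$ for every $\delta$.

The lower bound uses the planar inverse dynamics

$$\dot z=wJz+\kappa(|z|)\big(y^{2m}-\alpha(|z|)^{2m}\big)z,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}. \tag{9}$$

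Here $w>0$, $m\ge1$ is an integer, $\kappa:(0,\infty)\to(0,1]$ is continuous, and $\alpha\in\mathcal K_\infty$ is convex.

**Lemma III.1.** *Let $\gamma\in\mathcal K_\infty$ be concave, with $\gamma'(0^+)=\infty$ and $\gamma(\alpha(s))\le3s$. Let $L,P$ be real polynomials with $d=\deg L>\deg P$ and $P(iw)\ne0$. There are $c,\tau_0>0$ with the following property. Suppose that a continuous $y$ and a solution of (9) with $z(0)\ne0$ satisfy*

$$L(D)y=P(D)z_1 \tag{10}$$

*between events. If $\tau\le\tau_0$ and $\nu\le1/\tau$, then $\limsup_{t\to\infty}|y(t)|\ge E(c\tau^d)$.*

*Proof.* Put $\varrho=|z|>0$. Then

$$z_1=\varrho\cos(wt+\phi),\qquad \dot\varrho=\kappa(\varrho)\big(y^{2m}-\alpha(\varrho)^{2m}\big)\varrho. \tag{11}$$

Let $e=\limsup|y|$ and $Z=\limsup\varrho$. We will take $c<1/\gamma(1)$ and $\tau_0\le1$, so by (8) we may assume $e\le\tau^d$. Equation (11) gives $\alpha(Z)\le e$. Hence $|\dot\varrho/\varrho|\le2\tau^{2d}$ for large $t$.

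Divide time into cells of length $h=\tau/6$. Call a cell *good* if its interior contains no event and, throughout the cell,

$$\big|\operatorname{Re}\big(P(iw)e^{i(wt+\phi)}\big)\big|\ge|P(iw)|/2.$$

This inequality holds for two thirds of each period. For small $\tau$, it therefore holds on a set of cells of lower density at least $1/2$. Along a sequence of horizons realizing $\nu$, the cells with an interior event have upper density at most $1/6$. The good cells have lower density at least $1/3$ along that sequence.

On a late good cell $I=[t',t'+h]$,

$$z_1(t)=\varrho(t')\big[\cos(wt+\phi)+O(h^{2d+1})\big].$$

Fix a nonnegative $\psi\in C_c^\infty(0,1)$ of integral one. Multiply (10) by $\psi((t-t')/h)$ and integrate. Moving the derivatives of $y$ and of the remainder onto $\psi$ gives

$$Ch^{-d}\int_I|y|\,dt\ge\varrho(t')\Big(\frac{h|P(iw)|}{2}-Ch^{d+2}\Big).$$

For small $\tau$, the mean of $|y|/\varrho$ on $I$ is thus at least $c_1\tau^d$. The constant $c_1>0$ depends only on $L,P,w$. By Jensen's inequality and the count of good cells,

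$$\limsup_{T\to\infty}\frac1T\int_0^T\Big(\frac y\varrho\Big)^{2m}dt\ge\Big(\frac{c_1\tau^d}{2}\Big)^{2m}. \tag{12}$$

Let $\Theta$ be a primitive of $1/(\kappa(s)s^{2m+1})$. From (11),

$$\frac d{dt}\Theta(\varrho)=\Big(\frac y\varrho\Big)^{2m}-\Big(\frac{\alpha(\varrho)}\varrho\Big)^{2m}.$$

Since $\Theta$ is increasing and $\varrho$ is bounded, $\Theta(\varrho)$ is bounded above. So (12) implies $\limsup\alpha(\varrho)/\varrho\ge c_1\tau^d/2$.

The ratio $\alpha(s)/s$ is nondecreasing. It tends to zero with $s$, because $\alpha(s)\le\gamma^{-1}(3s)$. Therefore $Z>0$ and

$$\alpha(Z)\ge\frac{c_1\tau^d}{2}Z\ge\frac{c_1\tau^d}{6}\gamma(\alpha(Z)).$$

For $c<c_1/6$, (8) gives $e\ge\alpha(Z)>E(c\tau^d)$. ∎

We can now state the first main result.

**Theorem III.1.** *Fix $r\ge1$, a concave $\gamma\in\mathcal K_\infty$, and a compensator satisfying Assumption 2.*

*(a) For every agent (4) satisfying Assumption 1 and every compact set of initial states, there are $C,\tau_0>0$ as follows. For each $\tau\le\tau_0$, a controller using the model and state samples, with $t_k=k\tau$, gives bounded solutions and*

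$$\limsup_{t\to\infty}|y(t)|\le E(C\tau^{r+\ell}). \tag{13}$$

*If $\gamma'(0^+)<\infty$, then $\tau_0$ can be chosen so that these solutions tend to zero and the origin is asymptotically stable.*

*(b) If $\gamma'(0^+)=\infty$, there are $c,\tau_0>0$ and an agent (4) satisfying Assumption 1 with the following properties. A continuous-time linear state feedback makes it globally asymptotically stable. However, for every initial state with $z(0)\ne0$, every $\tau\le\tau_0$, and every input of the compensator with $\nu\le1/\tau$,*

$$\limsup_{t\to\infty}|y(t)|\ge E(c\tau^{r+\ell})>0. \tag{14}$$

*For $\gamma(s)=s^\theta$ with rational $\theta\in(0,1)$, the agent can be taken polynomial. Both bounds then have order $\tau^{(r+\ell)/(1-\theta)}$.*

*Proof.* Put $d=r+\ell$.

(a) We may assume that the compact set is a neighborhood of the origin. Use the global coordinates $z$ and $\xi=(y,\dot y,\dots,y^{(r-1)})$. Fix a Hurwitz companion matrix $A_0$, and define

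$$\xi^*(t)=e^{A_0t}\xi(0),\qquad \tilde\xi=\xi-\xi^*,\qquad \chi=(z,\xi^*).$$

The dynamics take the form

$$\dot\chi=G(\chi,\tilde\xi_1),\qquad \tilde\xi_1^{(r)}=\varphi(\chi,\tilde\xi)+bu,$$

where $b=b_1\cdots b_r$, and $G,\varphi$ are smooth and vanish at zero. By Assumption 1, there is $R$, independent of $\tau$, such that $|\chi|\le R$ as long as $|\tilde\xi|\le1$. The estimates below are made on that time interval.

Set $\zeta_j=\tau^{j-1}\tilde\xi_j$. Let $(A_c,B_c)$ be the chain of $r$ integrators, and let $K$ stabilize its zero-order-hold discretization with unit period.

At $t_k$, let $\bar\chi$ solve $\dot{\bar\chi}=G(\bar\chi,0)$ with $\bar\chi(t_k)=\chi(t_k)$. By observability, we can reset $\eta$ so that the derivatives of $u$ of orders $0,\dots,\ell-1$ agree at $t_k$ with those of

$$u_k^*(t)=b^{-1}\big[-\varphi(\bar\chi(t),0)+\tau^{-r}K\zeta(t_k)\big].$$

Taylor's formula gives, until the next event,

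$$|u-u_k^*|\le C\tau^\ell\big(|\chi(t_k)|+\tau^{-r}|\zeta(t_k)|\big).$$

Also $|\chi-\bar\chi|\le C\tau\sup_{[t_k,t]}|\zeta|$ and $|\tilde\xi|\le\tau^{1-r}|\zeta|$. Consequently,

$$\tau\dot\zeta=A_c\zeta+B_c\big(K\zeta(t_k)+\Delta\big),\qquad |\Delta|\le C\Big(\tau\sup_{[t_k,t]}|\zeta|+\tau^d|\chi(t_k)|\Big).$$

For small $\tau$, the supremum of $|\zeta|$ over the step is at most $C(|\zeta(t_k)|+\tau^d|\chi(t_k)|)$. The unperturbed sampled map is a contraction in some norm, so it absorbs the first term of the bound on $\Delta$. Since $\zeta(0)=0$, there is $\vartheta\in(0,1)$, independent of $\tau$, such that

$$|\zeta(t)|\le C\tau^d\sum_{j=0}^k\vartheta^{k-j}|\chi(t_j)|,\qquad t\in[t_k,t_{k+1}]. \tag{15}$$

Thus $|\tilde\xi|\le C\tau^{\ell+1}<1$ for small $\tau$, and the estimates hold for all time.

Let $e=\limsup|y|$. Since $\xi^*\to0$, (15) and Assumption 1 give

$$e\le C\tau^d\limsup|z|\le C\tau^d\gamma(e).$$

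This proves (13).

If $\gamma'(0^+)<\infty$, then $e=0$ for small $\tau$. Hence $z$, $\zeta$, and $u$ tend to zero. Moreover,

$$\sup|\chi|\le\beta(|z(0)|,0)+C|\xi(0)|+C\gamma'(0^+)\tau^d\sup|\chi|,$$

which together with (15) gives stability for small $\tau$.

(b) Let $\psi$ be a smooth probability density supported in $[2,3]$, and put

$$\alpha(s)=\int\gamma^{-1}(\sigma s)\psi(\sigma)\,d\sigma.$$

This function is convex, and $2\gamma^{-1}(s)\le\alpha(s)\le\gamma^{-1}(3s)$. It is smooth for $s>0$, with $\alpha^{(j)}(s)=O(s^{-j})$ near zero. Hence (9) is smooth for $m=1$ and $\kappa(s)=e^{-1/s}$. If $\gamma(s)=s^{m/m'}$ with integers $0<m<m'$, we use this $m$ and $\kappa=1$ instead. Then (9) is polynomial.

Choose $w>0$ with $iw\notin\operatorname{spec}M$, and complete (9) by

$$y^{(r)}=z_1+u. \tag{16}$$

Whenever $|z|\ge\gamma(|y|)$ and $z\neq0$,

$$\frac d{dt}|z|\le-\frac34\kappa(|z|)\alpha(|z|)^{2m}|z|.$$

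This verifies Assumption 1. Solutions exist for all time because $\gamma$ grows at most linearly. A linear feedback that cancels $z_1$ and stabilizes the integrator chain makes the cascade globally asymptotically stable.

Finally, let $P$ be the characteristic polynomial of $M$. Between events $P(D)u=0$, so (10) holds with $L(s)=s^rP(s)$. Lemma III.1 gives (14). ∎

**Remark III.1.** A simple instance is

$$\dot z=Jz+(y^2-|z|^4)z,\qquad \dot y=z_1+u.$$

With $u=-z_1-y$, the function $V=|z|^2+y^2+y^4$ satisfies $\dot V\le-|z|^6-y^2$. Lemma III.1 applies with $\gamma(s)=\sqrt s$, and Assumption 1 holds with gain $\sqrt{2s}$. From $z(0)\ne0$, the best steady-state error of a zero-order hold therefore has exact order $\tau^4$. So a polynomial control Lyapunov function with the small control property does not suffice for both targets.

**Remark III.2.** The frequency $w$ only has to avoid a finite set determined by $M$. If $w$ is an uncertain constant in an interval, no fixed linear compensator achieves exact regulation at a finite event rate for all its values. If $w$ is known, a nonlinear compensator that copies the continuous closed loop does achieve it. The next section exhibits plants for which every regular compensator fails.

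## IV. Problem 2- Existence of a Stabilizing Dwell Time

Write $v=(x,u)$ and expand (1) as

$$F(v)=Ax+Bu+H(v,v)+O(|v|^3).$$

Here $H$ is symmetric and is extended complex bilinearly. Let $S$ be the stabilizable subspace of $(A,B)$, that is, the sum of the controllable subspace and the stable spectral subspace.

A *critical pair* $(\lambda,p)$ satisfies

$$p\ne0,\qquad p^{\mathsf T}A=\lambda p^{\mathsf T},\qquad p^{\mathsf T}B=0,\qquad \operatorname{Re}\lambda\ge0.$$

It is *real* if both $\lambda$ and $p$ are real. We say that there is *one critical mode* if $S$ has codimension one.

The exponential solutions $ve^{st}$ of the linearization have amplitudes in

$$\mathcal E(s)=\{(\xi,\upsilon):(sI-A)\xi=B\upsilon\}.$$

For a real critical pair, define

$$q_p(v)=p^{\mathsf T}H(\bar v,v),\qquad \mathcal V_\lambda=\bigcup_{\omega\in\mathbb R}\mathcal E(\lambda/2+i\omega)\setminus\{0\}.$$

The test is the sign of $q_p$ on $\mathcal V_\lambda$. Replacing $p$ by $-p$ reverses this sign. Let $\mu(W)$ be the minimum of $q_p$ over the unit vectors of $\mathcal E(\lambda/2+i\omega)$ with $|\omega|\le W$. It exists by compactness.

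**Theorem IV.1.** *Suppose that $q_p>0$ on $\mathcal V_\lambda$ for some real critical pair. There are $c,C_0>0$, depending only on the plant and the pair, such that every regular compensator satisfies*

$$\rho(\tau)\ge c\,\mu\big(C_0(\tau^{-1}+\Omega)\big)>0,\qquad 0<\tau\le1, \tag{17}$$

*with $\Omega$ from Lemma II.1. Hence no controller with a regular compensator and a positive dwell time makes the origin stable.*

*Proof.* We first extend the positivity of $q_p$ to vectors outside $\mathcal E(s)$. Put $s=\lambda/2+i\omega$, $\mathcal R_\omega=[\,sI-A,\ -B\,]$, and $W_0=2|A|+1$. We claim that, for all $W\ge W_0$,

$$q_p(v)\ge\frac{\mu(W)}2\mathbf 1_{\{|\omega|\le W\}}|v|^2-C\frac{|v|\,|\mathcal R_\omega v|}{1+|\omega|}, \tag{18}$$

with $C$ independent of $W$.

For $|\omega|\le W_0$, consider the compact set of $(\omega,v)$ with $|v|=1$ and $q_p(v)\le\mu(W_0)/2$. On this set $|\mathcal R_\omega v|$ is bounded away from zero, so a large $C$ gives (18).

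For $|\omega|>W_0$, compare $v=(\xi,\upsilon)$ with $v'=((sI-A)^{-1}B\upsilon,\upsilon)\in\mathcal E(s)$. We have

$$|v'|\le C|v|,\qquad |v-v'|\le\frac{C|\mathcal R_\omega v|}{1+|\omega|}.$$

Now (18) follows from $q_p(v')\ge\mu(W)\mathbf 1_{\{|\omega|\le W\}}|v'|^2$.

Next, we show that a dwell time confines half of the energy to a bounded frequency band. Take a solution with dwell time $\tau$ and $\varrho=\sup_t|v(t)|\le1$. Partition time into event-free cells with lengths in $[\tau,2\tau]$. Let $T$ be the end of a cell, and put

$$\tilde v(t)=e^{-\lambda t/2}v(t)\mathbf 1_{[0,T]}(t),\qquad \Omega_1=\tau^{-1}+\Omega.$$

By (6) and $|\dot x|\le C|v|$, each cell $I$ satisfies

$$\|\dot{\tilde v}\|_I\le C\Omega_1\|\tilde v\|_I,\qquad \sup_I|\tilde v|^2\le C\Omega_1\|\tilde v\|_I^2.$$

Let $0<h\le1/\Omega_1$. Use the first estimate where $t$ and $t+h$ lie in the same cell, and the second where they do not. With $\|\cdot\|$ the norm of $L^2(\mathbb R)$, this gives

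$$\|\tilde v(\cdot+h)-\tilde v\|^2\le C(h^2\Omega_1^2+h\Omega_1)\|\tilde v\|^2.$$

Choose $W=C_0\Omega_1\ge W_0$, with $C_0\geq2$ so large that the right side is at most $\|\tilde v\|^2/2$ for $h\le2/W$. For $|\omega|\ge W$, the mean of $|e^{i\omega h}-1|^2$ over $0<h<2/W$ is at least one. By Parseval's identity, at least half of the energy of $\tilde v$ lies in $|\omega|\le W$.

Let $\hat v$ be the Fourier transform of $\tilde v$, and let $\Delta=F(v)-Ax-Bu$. Then $|\Delta|\le C\varrho|v|$, and

$$\mathcal R_\omega\hat v=x(0)-e^{-sT}x(T)+\int_0^Te^{-st}\Delta\,dt.$$

Write $\mu=\mu(W)$ and $b_T=|x(0)|+e^{-\lambda T/2}|x(T)|$. Apply (18) to $\hat v$ and integrate. Since $(1+|\omega|)^{-1}$ is bounded and square integrable,

$$\int p^{\mathsf T}H(\tilde v,\tilde v)\,dt\ge\frac\mu4\|\tilde v\|^2-C\|\tilde v\|\big(b_T+\varrho\|\tilde v\|\big).$$

On the other hand,

$$\frac d{dt}\big(e^{-\lambda t}p^{\mathsf T}x\big)=e^{-\lambda t}\big[p^{\mathsf T}H(v,v)+O(|v|^3)\big]. \tag{19}$$

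Suppose that $\varrho\le c\mu$, with $c$ small enough and $c\mu(W_0)\le1$. The last two relations and Young's inequality give

$$e^{-\lambda T}p^{\mathsf T}x(T)-p^{\mathsf T}x(0)\ge\frac\mu{16}\|\tilde v\|^2-\frac C\mu b_T^2. \tag{20}$$

If $\lambda>0$, the terms containing $x(T)$ vanish as $T\to\infty$. If $\lambda=0$, (20) shows that $v\in L^2(0,\infty)$. Since $\dot x$ is bounded, $x(T)\to0$, and these terms vanish again. In both cases,

$$p^{\mathsf T}x(0)\le C|x(0)|^2/\mu.$$

This fails for $x(0)=\varepsilon p$ with every sufficiently small $\varepsilon>0$. From these states, every admissible input gives $\sup|v|>c\mu$. ∎

The next theorem treats the other side of the test.

**Theorem IV.2.** *Suppose that one of the following conditions holds.*

*(i) For every real critical pair, $q_p(v)<0$ for some $v\in\mathcal E(s)$ with $\operatorname{Re}s=\lambda/2$ and $s\notin\operatorname{spec}A$. For every critical pair with nonreal $\lambda$, $p^{\mathsf T}H(v,v')\ne0$ for some $v\in\mathcal E(s)$ and $v'\in\mathcal E(\lambda-s)$ with $s,\lambda-s\notin\operatorname{spec}A$.*

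*(ii) There is one critical mode, and $q_p$ takes both signs on $\mathcal V_\lambda$.*

*Then a zero-order hold with some fixed positive period makes the origin asymptotically stable. For every prescribed $\tau>0$, so does a suitable linear compensator with dwell time $\tau$.*

*Proof.* The controller works in rounds of length $T\ge\tau$. At the start of a round it measures the state and selects an input from a space $\mathcal U$. We take $\mathcal U$ to be either the dyadic step functions or the polynomials on $[0,T]$. Only a finite-dimensional subspace will be used. The first choice is therefore implemented by a periodic hold. The second is implemented by integrator chains that are reset once per round.

Both spaces are dense in $L^2$, and the endpoint map of the linearization has finite rank. Hence every input can be approximated in $L^2$ by elements of $\mathcal U$ with exactly the same linear endpoint. In particular, for all large $T$, there is a linear map $K:S\to\mathcal U$ such that the input $Ke$ steers the linearization from $e\in S$ to a state of norm at most $|e|/4$.

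*Condition (i).* Call a compactly supported solution $v$ of the linearization a *loop*. Put

$$N(s)=\operatorname{col}\big(\operatorname{adj}(sI-A)B,\ \det(sI-A)I\big).$$

Then $N(D)\psi$ is a loop for every test function $\psi$. Also, the range of $N(s)$ is $\mathcal E(s)$ for $s\notin\operatorname{spec}A$. For a critical pair, define

$$Q_p(v)=\int e^{-\lambda t}p^{\mathsf T}H(v,v)\,dt.$$

For a real pair, take $s=\lambda/2+i\omega$ and $\psi_0$ with $q_p(N(s)\psi_0)<0$. By continuity, we may assume $\omega\ne0$. Let $\psi(t)=\phi(t/R)\operatorname{Re}(\psi_0e^{st})$, where $\phi$ is a nonzero real test function. Then

$$Q_p(N(D)\psi)=\frac R2\,q_p(N(s)\psi_0)\int\phi^2+O(1), \tag{21}$$

which is negative for large $R$.

For nonreal $\lambda$, take a complex test function $\psi'$ equal to $\psi_0'e^{(\lambda-s)t}$ near the support of $\psi$. The bilinear form associated with $Q_p$, evaluated at the two loops, equals

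$$p^{\mathsf T}H\Big(N(s)\int e^{-st}\psi\,dt,\ N(\lambda-s)\psi_0'\Big).$$

It can be made nonzero by (i). By polarization, $Q_p$ is nonzero on some real loop.

These strict conditions are open in $p$. By compactness of the unit critical vectors, finitely many real loops $v_1,\dots,v_{n_0}$ serve all critical pairs. After a translation, their supports lie in some $[0,h]$.

Let $\pi$ be the orthogonal projection onto $S^\perp$, and define $\Lambda$ on $S^\perp$ by $\pi A=\Lambda\pi$. The left eigenvectors of $\Lambda$ are exactly the critical vectors. Increase $h$ so that $\lambda\mapsto e^{-\lambda n_0h}$ is injective on $\operatorname{spec}\Lambda$. Then $\Gamma=e^{-\Lambda n_0h}$ has the same left eigenvectors as $\Lambda$.

Place the loops cyclically in the successive windows $[jh,(j+1)h]$, $j\ge0$. Call the translated loops $v^j$, and put

$$k_j=\int e^{-\Lambda t}\pi H(v^j,v^j)\,dt.$$

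Thus $k_{j+n_0}=\Gamma k_j$. The closed convex cone

$$\mathcal C=\{p\in S^\perp:p^{\mathsf T}k_j\ge0\text{ for all }j\}$$

is invariant under $\Gamma^{\mathsf T}$. If $\mathcal C\cap(-\mathcal C)\ne\{0\}$, its complexification contains an eigenvector that annihilates every $k_j$. If $\mathcal C$ is pointed and nonzero, Brouwer's theorem on a compact base gives a real eigenvector in $\mathcal C$. Both cases contradict the choice of loops. Hence $\mathcal C=\{0\}$, and finitely many $k_j$ positively span $S^\perp$.

Choose $T$ large enough to contain the corresponding windows. Given $x$, write $\zeta=\pi x$ and $e=x-\zeta$. Select coefficients with

$$\zeta+\sum_ja_jk_j=0,\qquad 0\le a_j\le C|\zeta|.$$

The windows do not overlap, so the loop $v=\sum_j\sqrt{a_j}\,v^j$ satisfies

$$e^{\Lambda T}\zeta+\int_0^Te^{\Lambda(T-t)}\pi H(v,v)\,dt=0.$$

Approximate the input of each $v^j$ in $\mathcal U$, keeping its zero endpoint. For a close enough approximation, the left side has norm at most $|\zeta|/4$ for every $\zeta$.

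Apply the input of $v$, plus $Ke$, to the nonlinear plant. The resulting state and input equal $v+O(|x|)$ during the round, and $v=O(|\zeta|^{1/2})$. Variation of constants gives, at the end of the round,

$$|\zeta^+|\le\tfrac14|\zeta|+O(|x|^{3/2}),\qquad |x^+|\le\tfrac14|x|+C_1|\zeta|+O(|x|^{3/2}).$$

The norm $|x|+4C_1|\pi x|$ therefore contracts by the factor $3/4$ near zero. Within a round, the state and input are $O(|x|^{1/2})$. This proves asymptotic stability.

*Condition (ii).* The matrix $\mathcal R_\omega$ has full row rank unless $\lambda=\omega=0$. Wherever it has full rank, $\mathcal E(s)$ varies continuously. A strict sign then persists when $s$ is moved along the line to avoid $\operatorname{spec}A$. For $\lambda>0$, condition (ii) thus implies (i).

Let $\lambda=0$. Since $S=AS+\operatorname{im}B$, there is a real $v_0=(\xi_0,\upsilon_0)\in\mathcal E(0)$ with $p^{\mathsf T}\xi_0=1$. We claim that, for each sign $\sigma$ and all large $T$, the linearization has a solution $v_\sigma$ from $\xi_0$ to $\xi_0$ with

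$$\sigma c_\sigma>0,\qquad c_\sigma=\int_0^Tp^{\mathsf T}H(v_\sigma,v_\sigma)\,dt.$$

If the sign $\sigma$ occurs at a nonzero frequency, add to $v_0$ a large multiple of a loop from (21).

Otherwise, it occurs at a real $v_1=(\xi_1,\upsilon_1)\in\mathcal E(0)$. After perturbing by $v_0$ and scaling, we have $p^{\mathsf T}\xi_1=1$. Then $\xi_1-\xi_0\in S$ and $A(\xi_1-\xi_0)\in\operatorname{im}B$. Since $A$ is Hurwitz on $S$ modulo the controllable subspace, $\xi_1-\xi_0$ is controllable. Steer to $\xi_1$ in unit time, rest there for time $T-2$, and return. This proves the claim. By approximation, the inputs $u_\sigma$ of $v_\sigma$ can be taken in $\mathcal U$.

Write $x=z\xi_0+e$, where $z=p^{\mathsf T}x$. Apply $zu_\sigma+Ke$ with $\sigma z\le0$. Then

$$z^+=z+c_\sigma z^2+O(|z||e|+|e|^2+|z|^3),\qquad |e^+|\le\tfrac14|e|+O(|x|^2).$$

Near zero, $|z^+|\le|z|-cz^2+C_1|e|^2$. Thus $|z|+4C_1|e|^2$ decreases by at least a positive multiple of $|x|^2$ in each round. The state and input are $O(|x|)$ within the round, so the origin is asymptotically stable. ∎

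**Remark IV.1.** With one critical mode, the two theorems leave only one case undecided: $q_p$ is semidefinite on $\mathcal V_\lambda$ and vanishes somewhere on it. With several critical modes, further cases remain between the two conditions.

We finally show that (17) is sharp, and that the obstruction can be caused by the dwell time alone. For a scalar input, put

$$\Pi(\omega)=q_p\big((sI-A)^{-1}B,\ 1\big),\qquad s=\lambda/2+i\omega.$$

Under the hypothesis of Theorem IV.1, this even rational function is asymptotic to a positive multiple of $\omega^{-2k}$, for an integer $0\le k\le n$.

**Theorem IV.3.** *Suppose that the input is scalar, there is one critical mode, and $q_p>0$ on $\mathcal V_\lambda$. Suppose also that $k\ge1$ and $p^{\mathsf T}F_{uuu}(0,0)\ne0$. For the zero-order hold and all small $\tau$,*

$$c\tau^{2k}\le\rho(\tau)\le C\tau^{2k}. \tag{22}$$

*If no dwell time is required, a zero-order hold makes the origin asymptotically stable with a uniformly bounded number of events per unit time.*

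*Proof.* For large $W$, we have $\mu(W)\ge cW^{-2k}$. So (17), with $\Omega=0$, gives the lower bound.

For the upper bound, define $d_0,\dots,d_{2n}$ by

$$\sum_jd_j\sigma^j=(1+b\sigma^n)\det(I-\sigma e^{A\tau}).$$

As $\tau\to0$, the sum $\sum_jd_j^3$ tends to a polynomial in $b$ whose linear coefficient is $3$. Fix $b$ so that this limit is nonzero.

Let $u_\tau=d_j$ on $[j\tau,(j+1)\tau)$, and let it vanish elsewhere. By the Cayley–Hamilton theorem, it generates a loop $v_\tau$. Its Laplace transform is

$$\hat u_\tau(s)=\frac{1-e^{-s\tau}}s\,(1+be^{-ns\tau})\det\big(I-e^{(A-sI)\tau}\big).$$

On $\operatorname{Re}s=\lambda/2$, we have $|\hat u_\tau|\le C\tau\min\{1,\tau^n|\det(sI-A)|\}$. Also, $\Pi(\omega)|\det(sI-A)|^2$ is a polynomial of degree $2n-2k$. Splitting the integral at $|\omega|=1/\tau$ gives

$$Q_p(v_\tau)=\frac1{2\pi}\int\Pi\,|\hat u_\tau|^2d\omega=O(\tau^{2k+1}). \tag{23}$$

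Start in the set

$$\mathcal D_\tau=\{x:|x|\le\tau^{4k+1},\ |p^{\mathsf T}x|\le\tau^{6k+1}\}.$$

Apply $a\tau^{2k}u_\tau$, with $|a|\le a_0$, until $t^*=(2n+1)\tau$. The state is $O(\tau^{2k+1})$, and it differs from the state of $a\tau^{2k}v_\tau$ by $O(\tau^{4k+1})$. Integrating (19) gives

$$\frac{e^{-\lambda t^*}p^{\mathsf T}x(t^*)}{\tau^{6k+1}}=\frac{p^{\mathsf T}x(0)}{\tau^{6k+1}}+a^2\frac{Q_p(v_\tau)}{\tau^{2k+1}}+c_3a^3+o(1).$$

Here $c_3\ne0$ comes from the $u^3$ term, and the remainder is uniform for $|a|\le a_0$ and $x(0)\in\mathcal D_\tau$.

By (23), we can fix $a_0$ so large that the right side has opposite signs at $\pm a_0$ for small $\tau$. Some $a$ therefore gives $x(t^*)\in S$, with $|x(t^*)|\le C_1\tau^{4k+1}$.

Now apply a step input $Kx(t^*)$ as in the preceding proof. Choose its horizon and grid, independently of $\tau$, so that the linear contraction factor is at most $2^{-4k-2}/C_1$. The nonlinear terms contribute $O(\tau^{8k+2})$. For small $\tau$, this round ends in $\mathcal D_{\tau/2}\subset\mathcal D_\tau$. It has dwell time $\tau$, and $|(x,u)|\le C\tau^{2k}$ throughout.

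Repeating the round with the same $\tau$ proves (22). For the last assertion, take the smallest $\tau$ with $x(0)\in\mathcal D_\tau$ and halve it after each round. If $x(0)=0$, use $u=0$. Each round has a fixed number of events, and its duration is bounded below. ∎

## V. Examples

We first return to output synchronization. As in the example of [1], the outputs must approach the first component of a signal $v_\infty$ with $\dot v_\infty-Jv_\infty\to0$. Suppose that one agent of the network is

$$\begin{aligned}
\dot z&=wJz+\big((y-2\sigma_2)^2-|z|^4\big)z,\\
\dot\sigma_1&=\sigma_2,\qquad \dot\sigma_2=-\sigma_1-2\sigma_2+y,\\
\dot y&=z_1+u,
\end{aligned}$$

with an uncertain constant $w\in[2,3]$. This agent has the form (4). For the exosystem $\dot v=Jv$, its regulator equations have the linear solution

$$z=0,\qquad \sigma=(v_2,v_1)/2,\qquad y=v_1,\qquad u=-v_2.$$

The continuous feedback $u=-z_1-v_2-(y-v_1)$ gives exponential output tracking for every $w$.

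Now let the input come from any linear compensator, and suppose that synchronization is achieved. The difference $\sigma-(v_{\infty,2},v_{\infty,1})/2$ obeys a Hurwitz system with vanishing input. Hence $\tilde y=y-2\sigma_2\to0$. With $P_M$ the characteristic polynomial of $M$, we have, between events,

$$D(D+1)^2P_M(D)\tilde y=(D^2+1)P_M(D)z_1.$$

If $z(0)\ne0$ and $P_M(iw)\ne0$, Lemma III.1 applied to $\tilde y$ forces $\nu=\infty$. So, for all but finitely many $w$, synchronization from these states requires an infinite event rate at this agent's actuator. This holds for every graph and every consensus protocol. A common clock, a decaying threshold, and global information do not change it.

The second example is a variant of Jakubczyk's system [13]:

$$\dot z=z+y^2-\varepsilon\dot y^2+\dot y^3,\qquad \ddot y=u.$$

It has one critical mode, with $\lambda=1$. For an element of $\mathcal E(1/2+i\omega)$ whose $y$-component is $\hat y$,

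$$q_p=\big(1-\varepsilon(\tfrac14+\omega^2)\big)|\hat y|^2.$$

Only the zero element has $\hat y=0$. For $0<\varepsilon<4$, Theorem IV.2 shows that every dwell time is attainable. For $\varepsilon\le0$ or $\varepsilon>4$, Theorem IV.1 shows that none is.

At $\varepsilon=0$, small inputs can nevertheless steer every small state to zero in finite time. First bring $(y,\dot y)$ to zero with two constant inputs. Then fix a compactly supported, piecewise quadratic $C^1$ function $\phi$ with $\int\dot\phi^3\ne0$. The motion $y=ah^3\phi(t/h)$ uses a step input of size $O(h)$ and changes $e^{-t}z$ by

$$h^7\Big(a^2\int\phi^2+a^3\int\dot\phi^3+o(1)\Big).$$

With $h=|z|^{1/7}$, a bounded choice of $a$ brings $z$ to zero. The number of events is fixed, but their spacing tends to zero with the initial state.

## VI. Conclusion

For nonlinear agents, the tradeoff described in [1] can be imposed by the plant itself. For lower triangular agents with a concave ISS gain and a given linear compensator, the worst-case accuracy is governed by $e=c\tau^{r+\ell}\gamma(e)$. The Lipschitz condition marks exactly where this error can be made zero for the whole class. For individual smooth plants, a second-order frequency test identifies plants that admit every dwell time and plants that admit none with a regular compensator. Its semidefinite boundary, and the remaining cases with several critical modes, are left open.

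## References

[1] G. D. Khan, Z. Chen, and Y. Yan, "Event-triggered output synchronization of heterogeneous nonlinear multi-agents," arXiv:1908.07803, 2019.

[2] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[3] J. Berneburg and C. Nowzari, "Robust dynamic event-triggered coordination with a designable minimum interevent time," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[5] T. Liu and Z.-P. Jiang, "A small-gain approach to robust event-triggered control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[6] L. Zhu, Z. Chen, D. J. Hill, and S. Du, "Event-triggered controllers based on the supremum norm of sampling-induced error," arXiv:1806.05464, 2018.

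[7] N. Marchand, S. Durand, and J. F. Guerrero Castellanos, "A general formula for event-based stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[8] A. V. Proskurnikov and M. Mazo, "Lyapunov event-triggered stabilization with a known convergence rate," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[9] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[10] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[11] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

[12] L. Grüne, "Homogeneous state feedback stabilization of homogeneous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

[13] H. J. Sussmann, "Lie brackets and local controllability: A sufficient condition for scalar-input systems," *SIAM J. Control Optim.*, vol. 21, 1983.

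[14] K. Beauchard and F. Marbach, "Quadratic obstructions to small-time local controllability for scalar-input differential systems," arXiv:1705.07991, 2017.

[15] K. Beauchard and F. Marbach, "A unified approach of obstructions to small-time local controllability for scalar-input systems," arXiv:2205.14114, 2022.

[16] S. Bittanti, G. Fronza, and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[17] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.

[18] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, 1972.

[19] J.-P. Françoise and Y. Yomdin, "Bernstein inequalities and applications to analytic geometry and differential equations," *J. Funct. Anal.*, vol. 146, 1997.
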